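\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\Xx}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Online Sinkhorn at the optimal rate and in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic-regularised optimal transport is often needed between distributions that can only be sampled. The online Sinkhorn algorithm estimates the dual potentials from such sample streams. Wang, Poon and Shardlow bounded its error after $N$ samples by $O(N^{-a/(2a+1)})$ for batches of size $t^{2a}$, and gave a compressed version with the same rate. We improve both results to the optimal order. First, we find the exact exponent of online Sinkhorn, which is strictly larger for all of their parameter choices, and show that the rate $N^{-1/2}$ is attained even with batches of size one. Second, we give a compressed algorithm with error $O(N^{-1/2})$ and expected running time $O(N)$, for every Lipschitz cost and in every dimension $d$. It reaches accuracy $\delta$ in $O(\delta^{-2})$ operations and stores $O((\delta^{-2}\log\delta^{-1})^{d/(d+2)})$ points, or fewer if the cost is smooth. Lower bounds show that the rate and the running time are optimal, and that the number of stored points is optimal up to the logarithm. The constants must in general be exponential in the inverse regularisation $1/\epsilon$. We prove that they are polynomial under a connectivity condition, which holds for densities bounded below on a cube.
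\end{abstract}

\section{Introduction}

Many tasks in data science come down to comparing two probability distributions, and optimal transport (OT) does so in a way that respects the geometry of the data \cite{PC19}. In computations one usually adds an entropic penalty. The resulting problem can be solved by the Sinkhorn algorithm \cite{Cut13}, and its value can be estimated from $N$ samples at the parametric rate \cite{Gen19}. The exact potentials of the sampled problem also converge uniformly at the rate $N^{-1/2}$; see \cite{Bel26} for recent non-asymptotic bounds. Computing them directly, however, means storing all the samples and spending order $N^2$ operations on each iteration. For the quadratic cost in fixed dimension, the Nystr\"om method brings the time down to nearly linear \cite{ABRN19}, and coresets of polylogarithmic size are available \cite{KL25}. Both results rely on the spectral decay of the Gaussian kernel.

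Stochastic methods work on the stream of samples instead \cite{Gen16,MP20}. The online Sinkhorn algorithm of Mensch and Peyr\'e \cite{MP20} adds one kernel function to the potentials for each sample, so its total cost is again quadratic. Wang, Poon and Shardlow \cite{WPS23} corrected its analysis and obtained the rate $N^{-a/(2a+1)}$ for batches of size $t^{2a}$. This gives a complexity of $O(\delta^{-4-2/a})$ for accuracy $\delta$. They also compressed the kernel expansion after each step. For the quadratic cost, their Fourier compression lowers the exponent to a value above $3$, and no compression method brings their bound below $\delta^{-2-1/a}$. They left the compression of costs such as $\norm{x-y}_1$ open.

\paragraph{Contributions}
We determine the optimal rate and complexity for this problem.
\begin{itemize}
\item For online Sinkhorn itself, with learning rate $t^b$, the error is $O(N^{-(a-b/2)/(2a+1)})$, and this exponent is exact. A learning rate of order $1/t$ gives $O(N^{-1/2})$. The batches need not grow (Theorem~\ref{thm:OS}).
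\item We propose a compressed algorithm with error $O(N^{-1/2})$ and constant expected work per sample, for any Lipschitz cost (Theorem~\ref{thm:COS} and Proposition~\ref{prop:complexity}). It never evaluates a potential: the weight of a new sample is the number of trials taken by a rejection sampler. Under a connectivity condition, the error and the running time depend polynomially on $1/\epsilon$.
\item We prove matching lower bounds on the number of samples and operations and, up to a logarithm, on the size of the compressed potentials (Propositions~\ref{prop:samples} and~\ref{prop:memory}).
\end{itemize}

\section{Online Sinkhorn}

\subsection{The Sinkhorn algorithm}
Let $\alpha,\beta$ be probability measures on a compact set $\Xx\subset\RR^d$. After rescaling, $\Xx\subset[0,1]^d$, and we write $|\cdot|$ for the maximum norm. For $\epsilon>0$, the entropic OT problem is to minimise $\int C\dd\pi+\epsilon\KL(\pi,\alpha\otimes\beta)$ over couplings $\pi$ of $\alpha$ and $\beta$. The following is assumed throughout.

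\begin{ass}\label{ass:lip}
The cost $C\colon\Xx\times\Xx\to[0,\infty)$ is $L$-Lipschitz in each variable, for some $L>0$.
\end{ass}

We set
\[
K=e^{-C/\epsilon},\qquad k=\min K\in(0,1],\qquad \Lambda=\lceil L/\epsilon\rceil,\qquad H=d\log(2+\Lambda).
\]
The letter $c$ denotes absolute constants, and $\norm{Z}_{L^2}=(\EE Z^2)^{1/2}$.

A \emph{mixture} is a function $K\mu=\int K(\cdot,y)\dd\mu(y)$ or $K'\nu=\int K(x,\cdot)\dd\nu(x)$, where the measure is positive, finite and nonzero. The letter $u$ is used for the first kind and $v$ for the second. Writing $|\mu|$ for the total mass,
\begin{equation}\label{eq:mixture}
k|\mu|\le K\mu\le|\mu|,\qquad \log K\mu\text{ is $\Lambda$-Lipschitz},
\end{equation}
and likewise for $K'\nu$. The Sinkhorn algorithm alternates the maps
\[
Sv=K(\beta/v),\qquad S'u=K'(\alpha/u).
\]
The optimal potentials are $f^*=-\epsilon\log u^*$ and $g^*=-\epsilon\log v^*$, where $u^*=Sv^*$ and $v^*=S'u^*$. They are unique up to an additive constant. Let $\norm{\phi}_{var}=\max\phi-\min\phi$, and let $h(u,\tilde u)=\norm{\log(u/\tilde u)}_{var}$ be Hilbert's metric. As in \cite{WPS23}, the error of $f=-\epsilon\log u$ and $g=-\epsilon\log v$ is
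\[
\err(u,v)=h(u,u^*)+h(v,v^*)=\norm{(f-f^*)/\epsilon}_{var}+\norm{(g-g^*)/\epsilon}_{var}.
\]

\subsection{The online Sinkhorn algorithm}
Start from mixtures $u_1=K\mu_1$ and $v_1=K'\nu_1$. At step $t$, let $\hat\alpha_t,\hat\beta_t$ be the empirical measures of $b_t$ fresh samples from $\alpha$ and $\beta$. The algorithm of \cite{MP20}, in the alternating form studied in \cite{WPS23}, is
\begin{equation}\label{eq:OS}
u_{t+1}=(1-\eta_t)u_t+\eta_tK(\hat\beta_t/v_t),\qquad
v_{t+1}=(1-\eta_t)v_t+\eta_tK'(\hat\alpha_t/u_{t+1}),
\end{equation}
with learning rates $0<\eta_t\le1$. We write $\delta_N=\norm{\err(u_t,v_t)}_{L^2}$ for the last iterate that uses at most $N$ samples from each distribution. This dominates the expected error.

\subsubsection{Convergence analysis for online Sinkhorn}
Fix $R\ge1/k$ such that $1/R\le|\mu_1||\nu_1|\le R$, and let $\omega=R^{-4}$. We only require that $\sqrt{\eta_t/b_t}$ has an upper bound that does not decay too abruptly.

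\begin{ass}\label{ass:steps}
There are an index $t_0$ and a positive non-increasing sequence $(\sigma_t)$ such that, for $t\ge t_0$,
\[
\eta_t\le\tfrac12,\qquad \eta_t/b_t\le\sigma_t^2,\qquad \sigma_{t+1}\ge(1-\omega\eta_t/2)\,\sigma_t.
\]
\end{ass}

\begin{thm}\label{thm:OS}
Under Assumptions~\ref{ass:lip} and~\ref{ass:steps}, the iterates \eqref{eq:OS} satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:OSbound}
\norm{\err(u_t,v_t)}_{L^2}\le2R^2\exp\Big(-\omega\sum_{j=t_0}^{t-1}\eta_j\Big)+cR^{15}\sqrt H\,\sigma_t .
\end{equation}
In particular, let $b_t=\lceil t^{2a}\rceil$ with $a\ge0$.
\begin{enumerate}
\item[(i)] If $\eta_t=t^b$ with $-1<b<0$, then $\delta_N=O\big(N^{-\frac{a-b/2}{2a+1}}\big)$.
\item[(ii)] If $\eta_t=\gamma/(t+\gamma)$ with $\gamma>(2a+1)R^4$, then $\delta_N=O(N^{-1/2})$.
\end{enumerate}
\end{thm}

\paragraph{Comparison with the previous rate}
The rate $N^{-a/(2a+1)}$ of \cite{WPS23} holds for $-1<b<-\frac12$ and $a-b>1$. Part (i) is faster by the factor $N^{b/(4a+2)}$ on the whole of this range. For example, at $a=1.2$ and $b=-0.6$ the exponent rises from $0.35$ to $0.44$. The experiments in \cite{WPS23} suggested that the earlier rate was sharp, but they measure the distance between consecutive iterates rather than the error. The choice $a=0$ gives batches of size one. It is excluded in \cite{WPS23}, and for constant batches \cite[Proposition 2]{MP20} gives convergence only to a ball around the solution.

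\paragraph{Sketch of proof}
The earlier proofs take the norm of the sampling error at every step, which loses the cancellation between steps. We write $u_t=z_t+W_t$, where $W_t$ is a weighted sum of all past sampling errors, as in the analysis of $Q$-learning \cite{Tsi94,Wai19}. The part $z_t$ contracts up to a perturbation of the relative size of the noise. The difficulty is that $(u_t,v_t)$ can drift along the family $(\lambda u^*,v^*/\lambda)$, so $W_t$ has to be divided by a random mass, and this destroys the martingale property. We show that the random factors involved are monotone and remove them by summation by parts. Chaining then bounds the relative noise by $O(\sigma_t)$. The full proof is in Appendix~\ref{app:OS}.

\subsubsection{Sharpness of the rate}
The exponent in (i) cannot be improved for any $(a,b)$. Take $\Xx=\{0,1\}$, $C(x,y)=\epsilon xy\log2$, $\alpha=\mu_1=\nu_1=\delta_0$ and $\beta$ uniform. Then $v_t\equiv1$ and $u_t(0)=1$ for all $t$, while $u^*=(1,\frac34)$. The difference $u_t(1)-\frac34$ is a constant plus a Rademacher sum of variance
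\[
\frac1{16}\sum_{i<t}\frac{\eta_i^2}{b_i}\prod_{j=i+1}^{t-1}(1-\eta_j)^2 .
\]
For large $t$, the last $\lfloor1/\eta_t\rfloor=o(t)$ terms contribute at least a constant times $\eta_t/b_t$. By symmetry and Khintchine's inequality, $\EE\err(u_t,v_t)\ge\EE|u_t(1)-\frac34|\gtrsim t^{b/2-a}$, which is the rate in (i). The rate in (ii) is optimal among all estimators; see Section~\ref{sec:lower}.

\section{Compressed online Sinkhorn in linear time}

\subsection{Complexity of the weights}\label{sec:weights}
The expensive part of \eqref{eq:OS} is the weight $1/v(y)$ of a new sample $y$, because $v$ is a sum over all stored atoms. For a general Lipschitz cost, compression cannot make this sum short (Proposition~\ref{prop:memory}). But the sample $y$ is itself random, so there is little reason to know its weight accurately. It is enough to draw a random weight $w>0$ with
\begin{equation}\label{eq:weight}
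\EE[w\mid y]=\frac1{v(y)},\qquad \EE[w^2\mid y]\le\frac2{v(y)^2}.
\end{equation}
We obtain one by inverse binomial sampling \cite{Hal45}. Suppose that a trial succeeds with probability $v(y)/Z$, where $Z$ is known, and let $G$ be the number of independent trials up to and including the first success. Then $G$ is geometric, and $w=G/Z$ satisfies \eqref{eq:weight}. Here are two such trials for $v=K'\nu$, where $\nu$ is a finitely supported probability measure.

\paragraph{Plain trials}
Draw $x\sim\nu$ and succeed with probability $K(x,y)$. Here $Z=1$ and $\EE G\le1/k$.

\paragraph{Trials on a coarse grid}
Partition $[0,1]^d$ into $\Lambda^d$ cubes of side $1/\Lambda$, and fix an atom $x_Q$ in each cube $Q$ with $\nu(Q)>0$. Draw $Q$ with probability proportional to $\nu(Q)K(x_Q,y)$, draw $x$ from $\nu$ conditioned on $Q$, and succeed with probability $K(x,y)/(eK(x_Q,y))\in[e^{-2},1]$. Here $Z=e\sum_Q\nu(Q)K(x_Q,y)$ and $\EE G\le e^2$.

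\medskip
We count as one operation a sample, an evaluation of $K$, a uniform random number, a memory access or a step of real arithmetic, including rounding. An alias table for a finitely supported measure is built in linear time and then gives each draw in constant time \cite{Vos91}. With the cheaper of the two trials, a weight therefore costs $O(\tau)$ expected operations, however many atoms $\nu$ has, where
\[
\tau=\min\{1/k,\Lambda^d\}.
\]

\subsection{The compressed algorithm}
Compression is now needed only to save memory. Like \cite{WPS23}, we match moments, but we do so locally and without bias, so that the compression errors cancel.

Suppose that $n$ weighted atoms arrive one at a time. Choose integers $s,J\ge1$, and let
\[
q=\binom{s-1+d}{d},\qquad r=\lceil n/J^d\rceil .
\]
Thus $q$ is the dimension of the space of polynomials of degree less than $s$. Partition $[0,1]^d$ into $J^d$ cubes of side $1/J$, and divide the arrivals in each cube into consecutive \emph{groups} of $r$, the last of which may be smaller. Whenever a group holds $q+1$ atoms $y_i$, with weight vector $w$, do the following.
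\begin{enumerate}
\item Find $\phi\in\RR^{q+1}\setminus\{0\}$ with $\sum_i\phi_iP(y_i)=0$ for all polynomials $P$ of degree less than $s$. Since $\sum_i\phi_i=0$, there are largest numbers $\theta_+,\theta_->0$ with $w+\theta_+\phi\ge0$ and $w-\theta_-\phi\ge0$.
\item Replace $w$ by $w+\theta_+\phi$ with probability $\theta_-/(\theta_++\theta_-)$, and by $w-\theta_-\phi$ otherwise. Delete the atoms of weight zero.
\end{enumerate}
This move has mean zero, preserves the mass of the group and deletes at least one atom. There are at most $n/r+J^d\le2J^d$ groups. Hence at most $2qJ^d+1$ atoms are held at any time, and each arrival costs $O(dq^3)$ operations.

The move is Carath\'eodory recombination \cite{LL12}, run on a stream as in \cite{BCN25} and randomised as in the cube method of survey sampling \cite{DT04}. For $s=1$ it keeps one random representative of each group, much like the stratified compression of \cite{ME21}.

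Algorithm~\ref{alg} combines these two ingredients. It takes $\eta_t=1$, as in the randomised Sinkhorn iteration of \cite{MP20}, and lets the batches grow geometrically, a familiar device in stochastic optimisation \cite{FS12}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Linear-time compressed online Sinkhorn}\label{alg}
\textbf{Input:} Distributions $\alpha$ and $\beta$, an integer $p\ge1$\;
\textbf{Initialisation:} $\hat v_0=K(x_0,\cdot)$ for any $x_0\in\Xx$\;
\For{$t=1,2,\dots$}{
Set $n=b_t=\lceil2^{t/p}\rceil$.\;
For $i=1,\dots,n$, draw $y_i\sim\beta$ and a weight $w_i$ for $1/\hat v_{t-1}(y_i)$, and pass $(w_i/n)\delta_{y_i}$ to the compression.\;
Normalise the result to a probability measure $\hat\mu_t$, which represents $\hat u_t=K\hat\mu_t$.\;
Obtain $\hat v_t=K'\hat\nu_t$ in the same way, from $n$ samples $x_i\sim\alpha$ with weights for $1/\hat u_t(x_i)$.\;
}
\textbf{Returns:} $\hat f_t=-\epsilon\log K\hat\mu_t$ and $\hat g_t=-\epsilon\log K'\hat\nu_t$ for the last completed step $t$
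\end{algorithm}

\subsection{Complexity analysis for the compressed algorithm}

\paragraph{The key assumptions}
The first assumption is a rule for choosing $s$ and $J$. It places no restriction on the problem, since a step may always be left uncompressed.

\begin{ass}\label{ass:comp}
At each step, either no compression is applied, or $\Lambda\le J\le n^{1/d}$ and there is $\rho\in(0,1]$ with
\begin{equation}\label{eq:rho}
(q+1)\,r\,\rho^2\log(2+1/\rho)\le1
\end{equation}
and the following property. For each $x\in\Xx$ and each of the $J^d$ cubes $Q$, some polynomial $P$ of degree less than $s$ satisfies $|K(x,y)-P(y)|\le\rho K(x,y)$ for all $y\in Q\cap\Xx$. The same holds with the two variables exchanged.
\end{ass}

For any Lipschitz cost we may take $s=1$ and $\rho=2\Lambda/J$, once $J$ is large enough for \eqref{eq:rho}. Smoother costs are treated in Appendix~\ref{app:complexity}. The second assumption is optional, and serves only to improve the dependence on $\epsilon$.

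\begin{ass}\label{ass:conn}
The support of $\alpha$ is connected. Each of $\alpha$ and $\beta$ gives mass at least $\vartheta>0$ to every closed ball of radius $1/(2\Lambda)$ centred in its own support.
\end{ass}

For densities bounded below on $[0,1]^d$, this holds with $\vartheta$ a constant multiple of $\Lambda^{-d}$.

\begin{thm}\label{thm:COS}
Let Assumptions~\ref{ass:lip} and~\ref{ass:comp} hold. For $N\ge2$, let $T$ be the last step of Algorithm~\ref{alg} with $b_1+\dots+b_T\le N$, and let $\hat\delta_N=\norm{\err(\hat u_T,\hat v_T)}_{L^2}$.
\begin{enumerate}
\item[(i)] If $p=\lceil1/k\rceil$, then $\hat\delta_N\le c\,\Lambda k^{-7/2}\sqrt{H/N}$ for all $\alpha$ and $\beta$.
\item[(ii)] If Assumption~\ref{ass:conn} holds and $p=\lceil e^{15}\vartheta^{-2}\rceil$, then $\hat\delta_N\le c\,\Lambda\vartheta^{-4}\sqrt{H/N}$.
\end{enumerate}
The expected number of operations up to step $T$ is at most $c(\tau+dq^3)N$, where $q$ is the largest value used in the compression, or $1$ if there is none.
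\end{thm}

\paragraph{Sketch of proof}
By \eqref{eq:weight}, and because the compression has mean zero, each half-step is an unbiased estimate of an exact Sinkhorn step, up to normalisation. Its relative error is a martingale, and chaining bounds it uniformly by $O(b_t^{-1/2})$. In both cases, $p$ exact Sinkhorn iterations halve the error. Over $p$ steps the noise level falls only by a factor $\sqrt2$, so the error keeps up with it. Finally, the last batch contains a fixed fraction of all the samples. The full proof is in Appendices~\ref{app:errors} and~\ref{app:COS}.

\medskip
We say that every Lipschitz cost has \emph{order} $1$. A cost has order $s\ge2$ if the functions $C(x,\cdot)$ and $C(\cdot,y)$ extend to a bounded family in $\mathcal C^s([0,1]^d)$.

\begin{prop}\label{prop:complexity}
Fix $d$, $\epsilon$ and a cost of order $s$. As $\delta\to0$, Algorithm~\ref{alg} reaches $\hat\delta_N\le\delta$ with
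\[
O(\delta^{-2})\text{ samples and expected operations,}\qquad
O\big((\delta^{-2}\log\delta^{-1})^{\frac d{d+2s}}\big)\text{ stored atoms.}
\]
For the quadratic cost, it can also be run with $O(\log^d\delta^{-1})$ stored atoms and $O(\delta^{-2}\log^{3d}\delta^{-1})$ expected operations.

If $\alpha$ and $\beta$ have densities bounded below on $[0,1]^d$, then for any Lipschitz cost and $\delta\le1$, the choice $s=1$ needs $O(\Lambda^{9d+2}\log(2+\Lambda)\,\delta^{-2})$ expected operations. Here the constant depends only on $d$ and the lower bound on the densities.
\end{prop}

\paragraph{Comparison with the previous complexity}
For a compression method whose error with $m$ atoms is $O(m^{-\zeta})$, the complexity in \cite{WPS23} is $\delta^{-1}$ raised to the power
\[
\max\Big\{2+\frac{a-b}{a\zeta},\ \frac{3(a-b)}{a\zeta}\Big\}+\frac1a .
\]
Such methods are exhibited there for the quadratic cost, with $\zeta<1$ in general dimension. Proposition~\ref{prop:complexity} gives the exponent $2$, with no logarithm, for every Lipschitz cost, including $\norm{x-y}_1$. With $s=1$, the bounds in Theorem~\ref{thm:COS}(i) are also polynomial in $d$ for given $k$ and $\Lambda$.

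Part (ii) appears to be new even as a statistical statement. Bounds that are polynomial in $1/\epsilon$ are known for $L^2$ losses \cite{Str23}, and for the convergence of exact Sinkhorn iterations with semiconcave costs \cite{CDV24}. In the uniform norm, \cite{Bel26} obtains such a bound for the exact empirical potentials under a stability hypothesis, which is verified there for weak interactions and for certain finite models. Part (ii) covers any fixed Lipschitz cost under Assumption~\ref{ass:conn}.

\section{Lower bounds}\label{sec:lower}

A two-point lower bound of order $N^{-1/2}$ is proved in \cite{Bel26} when $C/\epsilon$ is bounded. Solving the same model exactly also gives the dependence on $\epsilon$.

\begin{prop}\label{prop:samples}
Let $\Xx=\{0,1\}$, $C(x,y)=L|x-y|$, and let $\alpha$ be uniform. For every estimator $\hat f$ that draws at most $N\ge1$ samples from $\beta$ in expectation, there is a $\beta$ such that
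\[
\EE\norm{(\hat f-f^*)/\epsilon}_{var}\ge\frac12\arsinh\frac{\sinh(L/\epsilon)}{4\sqrt N}.
\]
\end{prop}

Accuracy $\delta\le1$ therefore requires at least $c\sinh^2(L/\epsilon)\,\delta^{-2}$ samples, and at least as many operations. So the rate $N^{-1/2}$ and the complexity $\delta^{-2}$ are optimal. The example also shows that some power of $1/k$ must appear in Theorem~\ref{thm:COS}(i), and that connectedness cannot be dropped from part (ii).

The number of atoms in Proposition~\ref{prop:complexity} corresponds to Bakhvalov's rate $m^{-1/2-s/d}$ for randomised quadrature \cite{Bak59}. The next result shows that the exponent cannot be improved, even by a different representation of the potentials.

\begin{prop}\label{prop:memory}
Fix $d$, $s$ and $\epsilon$, and let $\Xx=[0,1]^d$. There are $c_{s,d}>0$ and a family of nonnegative costs, bounded in $\mathcal C^s(\Xx^2)$, with the following property. For every small $\delta>0$, put $m=c_{s,d}\,\delta^{-2d/(d+2s)}$. Then for some cost in the family:
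\begin{enumerate}
\item[(i)] there are $\alpha,\beta$ such that every $\mu$ with $h(K\mu,u^*)\le\delta$ has at least $m$ points in its support;
\item[(ii)] any encoding from which $u^*$ can be recovered to within $\delta$ in the metric $h$, for all $\alpha$ and $\beta$, uses at least $m$ bits in the worst case.
\end{enumerate}
\end{prop}

Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusion and future work}
Online Sinkhorn attains the parametric rate without growing batches. With random weights and unbiased compression, the same rate can be reached in linear time and sublinear memory for every Lipschitz cost. Our results are theoretical: the constants have not been optimised, and we have not tested the algorithm numerically. The prescribed values of $\gamma$ and $p$ are worst-case choices, and it would be useful to select them from the data. We also leave open the best powers of $1/k$ and $1/\vartheta$, the logarithmic gap in the memory bound, and the extension to unbounded supports.

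\appendix
\section{Appendix}

\subsection{Useful lemmas}
Put $D(u)=e^{h(u,u^*)}-1$ and $D(v)=e^{h(v,v^*)}-1$. By \eqref{eq:mixture}, two mixtures of the same kind satisfy
\begin{equation}\label{eq:diam}
h(u,z)\le\min\{2\Lambda,\,2\log(1/k)\}.
\end{equation}
The first part of the next lemma is a weak form of Birkhoff's theorem \cite{Bir57}.

\begin{lem}\label{lem:basic}
The following hold, as do their analogues with the variables exchanged.
\begin{enumerate}
\item[(i)] For positive continuous $v,\tilde v$, we have $h(Sv,S\tilde v)\le(1-k)h(v,\tilde v)$ and $D(Sv)\le(1-k)D(v)$.
\item[(ii)] For mixtures $u,z$ with $\theta=\norm{u/z-1}_\infty$, we have $h(u,z)\le4\Lambda\theta$ and $|D(u)-D(z)|\le3k^{-2}\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $V=\log(v/\tilde v)$ and $v_\lambda=\tilde ve^{\lambda V}$. Then $\partial_\lambda\log Sv_\lambda(x)=-\int V\dd P_x$, where $P_x$ is the probability measure proportional to $K(x,\cdot)\beta/v_\lambda$. Since $k\le K\le1$, every $P_x$ dominates $k$ times the normalisation of $\beta/v_\lambda$, which does not depend on $x$. So the derivative has variation norm at most $(1-k)\norm V_{var}$. Integrate over $\lambda\in[0,1]$. The bound on $D$ follows from $e^{(1-k)x}-1\le(1-k)(e^x-1)$.

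(ii) By \eqref{eq:diam} and the mean value theorem, $|D(u)-D(z)|\le k^{-2}\min\{1,h(u,z)\}$. If $\theta\le\frac12$, then $h(u,z)\le\log\frac{1+\theta}{1-\theta}\le3\theta$, and both claims follow. If $\theta>\frac12$, use $h(u,z)\le2\Lambda$ and $1<2\theta$.
\end{proof}

We next combine Nemirovski's inequality with chaining. Only second moments are needed.

\begin{lem}\label{lem:max}
Let $\xi_1,\dots,\xi_n$ be martingale differences whose values are Lipschitz functions on $\Xx$. Suppose that $\sum_j\EE\norm{\xi_j}_\infty^2\le\sigma^2$ and $\sum_j\EE\Lip(\xi_j)^2\le\ell^2\sigma^2$, where $\ell\ge1$. Then
\[
\Big\|\max_{l\le n}\big\|\textstyle\sum_{j\le l}\xi_j\big\|_\infty\Big\|_{L^2}\le c\,\sigma\sqrt{d\log(2+\ell)} .
\]
\end{lem}

\begin{proof}
First consider martingale differences $\zeta_j$ in $\RR^M$, and let $r=2+2\log M$. Then $\norm x_\infty^2\le\norm x_r^2\le e\norm x_\infty^2$. For $r\ge2$, the function $F=\norm\cdot_r^2$ satisfies $F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+(r-1)F(y)$ \cite{DGVW10}. Apply this to successive partial sums. The linear terms have mean zero, so Doob's inequality gives
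\begin{equation}\label{eq:nem}
\EE\max_l\big\|\textstyle\sum_{j\le l}\zeta_j\big\|_\infty^2\le4e(1+2\log M)\sum_j\EE\norm{\zeta_j}_\infty^2 .
\end{equation}
For $i\ge0$, choose a $2^{-i}/\ell$-net $\mathcal N_i\subset\Xx$ with at most $(1+2^i\ell)^d$ points. For $i\ge1$ and $x\in\mathcal N_i$, let $x^-$ be a nearest point of $\mathcal N_{i-1}$, so that $|x-x^-|\le2^{1-i}/\ell$. Every continuous $\phi$ satisfies
\[
\norm\phi_\infty\le\max_{\mathcal N_0}|\phi|+\sum_{i\ge1}\max_{x\in\mathcal N_i}|\phi(x)-\phi(x^-)| .
\]
Applying \eqref{eq:nem} to each term bounds the norm in the statement by $c\sigma\sum_{i\ge0}2^{-i}\sqrt{1+d\log(1+2^i\ell)}$, which is at most $c\sigma\sqrt{d\log(2+\ell)}$.
\end{proof}

Theorem~\ref{thm:COS} depends on two properties of the exact iteration $\Phi=S'S$. Call a pair $(p,\chi)$ \emph{admissible} if, for all mixtures $u$ and $v$,
\begin{gather}
h(\Phi^pv,v^*)\le\tfrac12h(v,v^*),\label{eq:halve}\\
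K(x,y)\le\chi\,Sv(x)\,v(y)\ \text{ on }\Xx\times\supp\beta,\qquad
K(x,y)\le\chi\,u(x)\,S'u(y)\ \text{ on }\supp\alpha\times\Xx.\label{eq:chi}
\end{gather}
In the next proof, the bound on $\chi$ by the mass of a ball is as in \cite{Str23,Bel26}, and Step~1 follows the argument of \cite{DGK18}.

\begin{lem}\label{lem:adm}
The pair $(\lceil1/k\rceil,k^{-2})$ is admissible. Under Assumption~\ref{ass:conn}, so is $(\lceil e^{15}\vartheta^{-2}\rceil,e/\vartheta)$.
\end{lem}

\begin{proof}
For the first pair, \eqref{eq:halve} follows from Lemma~\ref{lem:basic}(i). If $v=K'\nu$, then $v\ge k|\nu|$ and $Sv\ge k/|\nu|$, which gives the first half of \eqref{eq:chi}. The second half is symmetric.

Now let Assumption~\ref{ass:conn} hold. The logarithm of $K(x,\cdot)/v$ is $2\Lambda$-Lipschitz. Integrating over the ball of radius $1/(2\Lambda)$ around $y\in\supp\beta$ gives $Sv(x)\ge\vartheta e^{-1}K(x,y)/v(y)$. With the symmetric bound, this is \eqref{eq:chi}.

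To prove \eqref{eq:halve}, let $v_t=\Phi^tv$, $u_t=Sv_t$, $U_t=\log(u_t/u^*)$ and $V_t=\log(v_t/v^*)$. We may assume $h_0=h(v,v^*)>0$. By Lemma~\ref{lem:basic}, $\norm{V_t}_{var}\le h_0$. Define probability measures
\[
P_{t,x}=\frac{K(x,\cdot)}{u_t(x)v_t}\,\beta,\qquad P^*_x=\frac{K(x,\cdot)}{u^*(x)v^*}\,\beta,
\]
and let $\pi_t=\alpha(\mathrm dx)P_{t,x}(\mathrm dy)$ and $\pi^*=\alpha(\mathrm dx)P^*_x(\mathrm dy)$. Their second marginals are $\beta_t=(v_{t+1}/v_t)\beta$ and $\beta$. We write $\norm\cdot_1$ for the $L^1$ distance between densities.

\emph{Step 1: the couplings converge.} Let $\mathcal E_t=\KL(\pi^*,\pi_t)=\int U_t\dd\alpha+\int V_t\dd\beta$. The measure $\alpha_t=(u_{t+1}/u_t)\alpha$ has mass $\int S'u_t/v_{t+1}\dd\beta=1$. By Pinsker's inequality,
\[
\mathcal E_t-\mathcal E_{t+1}=\KL(\alpha,\alpha_t)+\KL(\beta,\beta_t)\ge\tfrac12\norm{\beta-\beta_t}_1^2 .
\]
Since $\pi_t$ and $\pi^*$ have the same first marginal,
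\[
\mathcal E_t\le\KL(\pi^*,\pi_t)+\KL(\pi_t,\pi^*)=\int V_t\dd(\beta-\beta_t)\le\tfrac12h_0\norm{\beta-\beta_t}_1 .
\]
Thus $\mathcal E_t-\mathcal E_{t+1}\ge2\mathcal E_t^2/h_0^2$, and so $1/\mathcal E_{t+1}\ge1/\mathcal E_t+2/h_0^2$ whenever $\mathcal E_{t+1}>0$. It follows that $\mathcal E_t\le h_0^2/(2t)$, and Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\norm{\pi_t-\pi^*}_1\le h_0/\sqrt t .
\end{equation}

\emph{Step 2: the coupling controls the potential.} Let $x,x'\in\Xx$ with $|x-x'|\le3/(2\Lambda)$. By \eqref{eq:mixture}, $P^*_{x'}\le e^3P^*_x$ and $|U_t(x')-U_t(x)|\le3$. Since $e^{U_t(x')}=\int e^{-V_t}\dd P^*_{x'}$ and $P_{t,x}=e^{-U_t(x)-V_t}P_x^*$,
\begin{equation}\label{eq:local}
\begin{split}
|U_t(x')-U_t(x)|&\le e^3\big|e^{U_t(x')-U_t(x)}-1\big|\\
&=e^3\Big|\int\big(e^{-U_t(x)-V_t}-1\big)\dd P^*_{x'}\Big|\le e^6\norm{P_{t,x}-P^*_x}_1 .
\end{split}
\end{equation}
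Take a maximal set of points $x_j\in\supp\alpha$ with mutual distances greater than $1/\Lambda$. Let $B_j$ and $B_j'$ be the closed balls in $\supp\alpha$ around $x_j$ of radii $1/(2\Lambda)$ and $1/\Lambda$. The $B_j$ are disjoint and the $B_j'$ cover $\supp\alpha$. Averaging \eqref{eq:local} over $x\in B_j$ shows that the oscillation of $U_t$ on $B_j'$ is at most
\[
2e^6\vartheta^{-1}\int_{B_j}\norm{P_{t,x}-P^*_x}_1\dd\alpha(x).
\]
By connectedness, $U_t(\supp\alpha)$ is an interval. It is covered by the sets $U_t(B_j')$, so its length is at most the sum of these oscillations. This length bounds $h(S'u_t,S'u^*)$, because $S'$ integrates only over $\supp\alpha$. With \eqref{eq:tv},
\[
h(v_{t+1},v^*)\le2e^6\vartheta^{-1}\norm{\pi_t-\pi^*}_1\le\frac{2e^6h_0}{\vartheta\sqrt t}.
\]
This is at most $h_0/2$ when $t\ge16e^{12}\vartheta^{-2}$, which holds for $t=\lceil e^{15}\vartheta^{-2}\rceil-1$.
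\end{proof}

\subsection{Proof of Theorem~\ref{thm:OS}}\label{app:OS}

\begin{proof}
\emph{Step 1: the masses.} The updates \eqref{eq:OS} define measures with $u_t=K\mu_t$ and $v_t=K'\nu_t$. Let $A_t=|\mu_t|$ and $B_t=|\nu_t|$. By \eqref{eq:mixture}, there are random $\theta_t,\theta_t'\in[1,1/k]$ with
\begin{equation}\label{eq:mass}
A_{t+1}=(1-\eta_t)A_t+\eta_t\theta_t/B_t,\qquad B_{t+1}=(1-\eta_t)B_t+\eta_t\theta_t'/A_{t+1}.
\end{equation}
Multiply the first equation by $B_t$ and the second by $A_{t+1}$. By induction, all the products $A_tB_t$ and $A_{t+1}B_t$ lie in $[1/R,R]$.

Set $z_{t_0}=u_{t_0}$, $z'_{t_0}=v_{t_0}$ and, for $t\ge t_0$,
\[
z_{t+1}=(1-\eta_t)z_t+\eta_tSv_t,\qquad z'_{t+1}=(1-\eta_t)z_t'+\eta_tS'u_{t+1}.
\]
Define $W_t=u_t-z_t$ and the relative noises $n_t=\norm{W_t}_\infty/A_t$ and $n_t'=\norm{v_t-z_t'}_\infty/B_t$.

\emph{Step 2: the noise.} We have $W_{t+1}/A_{t+1}=\phi_t(W_t/A_t+\zeta_t)$, where
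\[
\phi_t=\frac{(1-\eta_t)A_t}{A_{t+1}},\qquad
\zeta_t=\frac{\eta_t}{(1-\eta_t)A_t}\big(K(\hat\beta_t/v_t)-Sv_t\big).
\]
By Step 1, $\phi_t\le(1-\eta_t)/(1-\eta_t+\eta_t/R)\le1-\eta_t/R\le1-\omega\eta_t$. Fix $t$, and for $t_0\le i<t$ put
\[
\Gamma_{i,t}=\prod_{j=i}^{t-1}(1-\omega\eta_j),\qquad \psi_i=\prod_{j=i}^{t-1}\frac{\phi_j}{1-\omega\eta_j}.
\]
Then $W_t/A_t=\sum_i\psi_i\Gamma_{i,t}\zeta_i$. The $\Gamma_{i,t}$ are deterministic, and the random $\psi_i$ lie in $[0,1]$ and are non-decreasing in $i$. With $\psi_{t_0-1}=0$, summation by parts gives
\[
n_t=\Big\|\sum_{l=t_0}^{t-1}(\psi_l-\psi_{l-1})\sum_{i=l}^{t-1}\Gamma_{i,t}\zeta_i\Big\|_\infty\le2\max_{l<t}\Big\|\sum_{i=t_0}^l\Gamma_{i,t}\zeta_i\Big\|_\infty .
\]
Each $\zeta_i$ is a sum of $b_i$ martingale differences, one for each sample. The functions $K(\cdot,y)/v_i(y)$ and $Sv_i$ take values in $(0,1/(kB_i)]$ and have $\Lambda$-Lipschitz logarithms. So each difference is bounded by $2R^2\eta_i/b_i$, and its Lipschitz constant is at most $2\Lambda$ times this. Lemma~\ref{lem:max} gives
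\[
\norm{n_t}_{L^2}\le cR^2\sqrt{H\Sigma_t},\qquad \Sigma_t=\sum_{i=t_0}^{t-1}\Gamma_{i,t}^2\,\eta_i^2/b_i .
\]
We claim that $\Sigma_t\le\sigma_t^2/\omega$. This is clear at $t_0$. If it holds at $t$, then by Assumption~\ref{ass:steps},
\[
\Sigma_{t+1}\le(1-\omega\eta_t)^2(1+\omega\eta_t)\,\sigma_t^2/\omega\le(1-\omega\eta_t/2)^2\sigma_t^2/\omega\le\sigma_{t+1}^2/\omega .
\]
The same argument applies to $n_t'$, with $A_{t+1}B_t$ in place of $A_tB_t$, since $u_{t+1}$ is determined before $\hat\alpha_t$ is drawn. Hence
\begin{equation}\label{eq:noise}
\norm{n_t}_{L^2}+\norm{n_t'}_{L^2}\le cR^4\sqrt H\,\sigma_t .
\end{equation}

\emph{Step 3: contraction.} The functions $z_t,z_t'$ are mixtures, and $\norm{z_t/u_t-1}_\infty\le n_t/k$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:transfer}
|D(u_t)-D(z_t)|\le3R^3n_t,\qquad|D(v_t)-D(z_t')|\le3R^3n_t' .
\end{equation}
The mass of the measure defining $z_t$ obeys the first recursion in \eqref{eq:mass}, with $\theta_t$ replaced by another number in $[1,1/k]$. It therefore lies in $[kA_t,A_t/k]$, and so $k^2A_t\le z_t\le A_t/k$. Also $k/B_t\le Sv_t\le1/(kB_t)$. Together these give $R^{-3}\le Sv_t/z_t\le R^4$.

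Let $m,M$ be the minimum and maximum of $z_t/u^*$, and let $m',M'$ be those of $Sv_t/u^*$. Then
\[
1+D(z_{t+1})\le\frac{(1-\eta_t)M+\eta_tM'}{(1-\eta_t)m+\eta_tm'}=(1-\lambda)\frac Mm+\lambda\frac{M'}{m'},
\qquad\lambda=\frac{\eta_tm'}{(1-\eta_t)m+\eta_tm'} .
\]
Since $m'/m\in[R^{-3},R^4]$, we have $R^{-3}\eta_t\le\lambda\le R^4\eta_t$. In particular $k\lambda\ge\omega\eta_t$. Let $E_t=\max\{D(z_t),D(z_t')\}$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:transfer},
\[
D(z_{t+1})\le(1-\lambda)D(z_t)+\lambda(1-k)D(v_t)\le(1-\omega\eta_t)E_t+3R^7\eta_tn_t' .
\]
In the same way, for some $\lambda'\le1$ obeying the same bounds as $\lambda$,
\[
D(z'_{t+1})\le(1-\lambda')E_t+\lambda'(1-k)D(z_{t+1})+3R^7\eta_tn_{t+1}.
\]
Inserting $D(z_{t+1})\le E_t+3R^7\eta_tn_t'$, we obtain
\[
E_{t+1}\le(1-\omega\eta_t)E_t+3R^7\eta_t(n_t'+n_{t+1}).
\]

\emph{Step 4: conclusion.} By \eqref{eq:noise}, there is $F=cR^{15}\sqrt H$ such that
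\[
\norm{E_{t+1}}_{L^2}\le(1-\omega\eta_t)\norm{E_t}_{L^2}+\tfrac12\omega\eta_tF\sigma_t .
\]
We have $E_{t_0}\le R^2$ by \eqref{eq:diam}. Induction and Assumption~\ref{ass:steps} give $\norm{E_t}_{L^2}\le R^2\Gamma_{t_0,t}+F\sigma_t$. Since $\err(u_t,v_t)\le D(u_t)+D(v_t)\le2E_t+3R^3(n_t+n_t')$, this proves \eqref{eq:OSbound}.

Because $e^{-x}\le1-x/2$ on $[0,1]$, the exponential in \eqref{eq:OSbound} is at most $\sigma_t/\sigma_{t_0}$. The error is therefore $O(\sigma_t)$. In case (i), take $\sigma_t=t^{b/2-a}$. Assumption~\ref{ass:steps} holds for large $t_0$, since $\sigma_{t+1}/\sigma_t=1-O(1/t)$ and $t\eta_t\to\infty$. In case (ii), take $\sigma_t=\sqrt\gamma\,t^{-a-1/2}$. The assumption holds since $\sigma_{t+1}/\sigma_t\ge1-(a+\frac12)/t$ and $\omega\gamma/2>a+\frac12$. In both cases, substitute $t\asymp N^{1/(2a+1)}$.
\end{proof}

\subsection{Sampling and compression errors}\label{app:errors}

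\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:comp} hold, and let $\chi\ge1$ satisfy \eqref{eq:chi}. Let $\hat u$ be obtained from a fixed mixture $v$ by a half-step of Algorithm~\ref{alg} with $n$ samples. Then
\[
\norm{h(\hat u,Sv)}_{L^2}\le c\,\Lambda\chi\sqrt{H/n}.
\]
The same bound holds for the other half-step.
\end{lem}

\begin{proof}
Let $\mu=\frac1n\sum_iw_i\delta_{y_i}$, and let $\hat\mu$ be its compression before normalisation. Normalisation does not affect $h$. By Lemma~\ref{lem:basic}(ii), it suffices to bound the $L^2$ norm of $\norm{K\hat\mu/Sv-1}_\infty$ by $c\chi\sqrt{H/n}$. For $y\in\supp\beta$, put
\[
\psi_y(x)=\frac{K(x,y)}{Sv(x)\,v(y)},\qquad\text{and let}\qquad \kappa_i=\frac{w_iv(y_i)}n .
\]
Then $0<\psi_y\le\chi$ and $\int\psi_y\dd\beta(y)=1$. Since $\log\psi_y$ is $2\Lambda$-Lipschitz, $\Lip(\psi_y)\le2\Lambda\chi$. By \eqref{eq:weight}, $\EE[\kappa_i\mid y_i]=1/n$ and $\EE\kappa_i^2\le2/n^2$.

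\emph{Sampling.} We have $K\mu/Sv-1=\sum_i(\kappa_i\psi_{y_i}-1/n)$. The terms are independent and centred. They are bounded by $\chi\kappa_i+1/n$, and their Lipschitz constants are at most $2\Lambda\chi\kappa_i$. Lemma~\ref{lem:max} gives the bound $c\chi\sqrt{H/n}$ for this sum.

\emph{Compression.} Include all the pairs $(y_i,w_i)$ in the initial $\sigma$-algebra. Follow the vector in $\RR^n$ whose $i$th entry is $v(y_i)$ times the current weight of atom $i$. An atom that has not yet arrived keeps its initial weight, and a deleted atom has weight zero. This vector is a martingale, which starts at $\kappa$ and ends at some $\hat\kappa\ge0$. Its increment $\Delta^j$ at the $j$th arrival is supported on at most $q+1$ atoms of one group, and
\[
\frac{K\hat\mu-K\mu}{Sv}=\sum_j\xi_j,\qquad\xi_j=\sum_i\Delta_i^j\psi_{y_i}.
\]
By construction, $\sum_i\Delta^j_iP(y_i)/v(y_i)=0$ for every polynomial $P$ of degree less than $s$. For each $x$, we may therefore subtract the polynomial of Assumption~\ref{ass:comp} from $K(x,\cdot)$ without changing $\xi_j(x)$. This gives the first of the bounds
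\[
\norm{\xi_j}_\infty\le\rho\chi\norm{\Delta^j}_1,\qquad\Lip(\xi_j)\le2\Lambda\chi\norm{\Delta^j}_1,
\]
and the second follows from the bound on $\Lip(\psi_y)$.

The mass of each group $I$ is preserved, and $v$ varies by at most a factor $e$ on its cube, because $J\ge\Lambda$. As $I$ has at most $r$ members,
\[
\sum_{i\in I}\hat\kappa_i^2\le\Big(\sum_{i\in I}\hat\kappa_i\Big)^2\le e^2\Big(\sum_{i\in I}\kappa_i\Big)^2\le e^2r\sum_{i\in I}\kappa_i^2 .
\]
By the orthogonality of martingale increments,
\[
\sum_j\EE\norm{\Delta^j}_1^2\le(q+1)\sum_j\EE\norm{\Delta^j}_2^2\le(q+1)\,\EE\norm{\hat\kappa}_2^2\le\frac{2e^2(q+1)r}n .
\]
Apply Lemma~\ref{lem:max} with $\sigma^2=2e^2\rho^2\chi^2(q+1)r/n$ and $\ell=2\Lambda/\rho$. Since $\log(2+\ell)\le c\log(2+\Lambda)\log(2+1/\rho)$, condition \eqref{eq:rho} again gives the bound $c\chi\sqrt{H/n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:COS}}\label{app:COS}

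\begin{proof}
Let $(p,\chi)$ be one of the admissible pairs in Lemma~\ref{lem:adm}. Apply Lemma~\ref{lem:step} conditionally on the past. It shows that $h(\hat u_t,S\hat v_{t-1})$ and $h(\hat v_t,S'\hat u_t)$ have $L^2$ norm at most $M2^{-t/(2p)}$, where $M=c\Lambda\chi\sqrt H$, and we may assume $M\ge\Lambda$. The maps $S$ and $S'$ do not expand $h$. Hence $\norm{h(\hat v_t,\Phi\hat v_{t-1})}_{L^2}\le2M2^{-t/(2p)}$ and
\[
h(\hat v_{t+p},\Phi^p\hat v_t)\le\sum_{j=t+1}^{t+p}h(\hat v_j,\Phi\hat v_{j-1}).
\]
Let $Y_t=2^{t/(2p)}\norm{h(\hat v_t,v^*)}_{L^2}$. Since $\hat v_t$ is a mixture, \eqref{eq:halve} gives
\[
Y_{t+p}\le Y_t/\sqrt2+2\sqrt2\,pM .
\]
For $0\le t<p$, \eqref{eq:diam} gives $Y_t\le2\sqrt2\Lambda\le10pM$. As $10/\sqrt2+2\sqrt2<10$, it follows that $Y_t\le10pM$ for all $t$. Using also $h(\hat u_t,u^*)\le h(\hat u_t,S\hat v_{t-1})+h(\hat v_{t-1},v^*)$, we find
\[
\norm{\err(\hat u_t,\hat v_t)}_{L^2}\le c\,pM\,2^{-t/(2p)},\qquad t\ge1.
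\]
Now $b_1=2$, so $T\ge1$. Since $1-2^{-1/p}\ge1/(2p)$,
\[
N<\sum_{t=1}^{T+1}b_t\le\frac{2\cdot2^{(T+1)/p}}{1-2^{-1/p}}\le8p\,2^{T/p}.
\]
Therefore $\hat\delta_N\le c\,p^{3/2}\chi\Lambda\sqrt{H/N}$. The two pairs of Lemma~\ref{lem:adm} give (i) and (ii).

At step $t$, the weights cost $O(\tau b_t)$ operations in expectation. The compression costs $O(dq^3b_t)$, including the set-up of an array of $J^d\le b_t$ cubes. The alias tables cost $O(\tau+db_t)$, since the coarse grid is used only when $\tau=\Lambda^d$. Summing over $t\le T$ gives the operation count.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complexity}}\label{app:complexity}

\begin{proof}
\textbf{Costs of order $s$.} Let $J\ge\Lambda$, and let $y,y_0\in\Xx$ lie in the same cube. Then
\[
|K(x,y)-K(x,y_0)|\le(e^{\Lambda/J}-1)K(x,y)\le(2\Lambda/J)K(x,y),
\]
which gives $\rho=2\Lambda/J$ for $s=1$. For $s\ge2$, Taylor's theorem and $K\ge k$ give $\rho=MJ^{-s}$, with $M$ independent of $J$. Put $M=2\Lambda$ if $s=1$, and in either case take
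\[
J=\Big\lceil\big(2(q+1)M^2\,n\log n\big)^{1/(d+2s)}\Big\rceil .
\]
For all large $n$, we have $\Lambda\le J\le n^{1/d}$, $\rho\le1$, $r\le2n/J^d$ and $\log(2+1/\rho)\le\log n$. The left side of \eqref{eq:rho} is then at most $2(q+1)M^2J^{-d-2s}n\log n\le1$. The finitely many earlier steps are left uncompressed.

By Theorem~\ref{thm:COS}(i), $N=O(\delta^{-2})$ samples suffice. Since $q$ is fixed, the expected number of operations is $O(N)$. At most four measures are kept at any time, each with $O((N\log N)^{d/(d+2s)})$ atoms.

\textbf{The quadratic cost.} Take $J=\Lambda$. The entire function $z\mapsto K(x,y_0+z(y-y_0))$ is bounded on the disc $|z|\le e$, uniformly in $x,y,y_0\in[0,1]^d$. By Cauchy's estimates and $K\ge k$, the Taylor polynomial at $y_0$ of degree less than $s$ gives $\rho=Me^{-s}$, with $M$ independent of $s$. With $s=\lceil\log n\rceil$, we have $q=O(\log^dn)$, and \eqref{eq:rho} holds for large $n$. The stated bounds follow as before.

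\textbf{Dependence on $\epsilon$.} If the densities are at least $\vartheta_0$, Assumption~\ref{ass:conn} holds with $\vartheta=\vartheta_0(2\Lambda)^{-d}$. By Theorem~\ref{thm:COS}(ii), $N=O(\Lambda^{8d+2}H\delta^{-2})$ samples suffice. With $s=1$ we have $q=1$, so each sample costs $O(\Lambda^d+d)$ expected operations.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
Here $k=e^{-L/\epsilon}$. For $|\phi|<L/\epsilon$, put $\lambda=e^\phi$ and $u=(\lambda,1)$. Then $S'u$ is proportional to $(1+k\lambda,k+\lambda)$. Let $\beta_\phi$ be the probability measure proportional to
\[
\big((\lambda-k)(1+k\lambda),\ (1-k\lambda)(k+\lambda)\big).
\]
For this $\beta$, the function $SS'u$ is proportional to $K(\lambda-k,1-k\lambda)=(1-k^2)u$. By Lemma~\ref{lem:basic}(i), $u^*$ is proportional to $u$. Expanding the products gives
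\[
\beta_\phi(\{0\})=\frac12+\theta,\qquad\theta=\frac{k\sinh\phi}{1-k^2}=\frac{\sinh\phi}{2\sinh(L/\epsilon)} .
\]
Choose $\phi>0$ so that $\theta=1/(8\sqrt N)$. The values of $f^*/\epsilon$ for $\beta_\phi$ and $\beta_{-\phi}$ are $2\phi$ apart in the variation norm, while
\[
\KL(\beta_\phi,\beta_{-\phi})=2\theta\log\frac{1+2\theta}{1-2\theta}\le12\theta^2 .
\]
By Wald's identity and data processing, the divergence between the two laws of $\hat f$ is at most $12\theta^2N=3/16$. By Pinsker's inequality, these laws have common mass at least $\frac12$. The two losses sum to at least $2\phi$ for any $\hat f$, so the two risks sum to at least $\phi$. One of them is therefore at least $\phi/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Let $J$ be the largest power of two with $J^{-s-d/2}\ge24\delta$, and let $n=J^d$. Then $n\asymp\delta^{-2d/(d+2s)}$, and $n\ge8$ for small $\delta$. Let $x_1,\dots,x_n$ be the centres of the cubes of side $1/J$. Fix a smooth $\varphi\colon\RR^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. The functions $\varphi_i=\varphi(J(\cdot-x_i))$ have disjoint supports and vanish at the origin. Let $A$ be an $n\times n$ Hadamard matrix, and define $C=-\epsilon\log K$ by
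\[
K(x,y)=\frac12+\frac{J^{-s}}4\sum_{i,j}A_{ij}\varphi_i(x)\varphi_j(y)\in\Big[\frac14,\frac34\Big].
\]
These costs are bounded in $\mathcal C^s$, uniformly in $J$. Take $\alpha$ to be the point mass at the origin. Then $v^*$ is constant, and $u^*$ is proportional to $K\beta$.

For a probability measure $\mu$, let $z(\mu)=(\int\varphi_j\dd\mu)_j$. Then $K\mu(0)=\frac12$ and $K\mu(x_i)=\frac12+\frac14J^{-s}(Az(\mu))_i$. Since $K\mu\le1$ and $\norm{Az}_\infty\ge n^{-1/2}\norm{Az}_2=\norm z_2$, any two probability measures satisfy
\begin{equation}\label{eq:sep}
h(K\mu,K\mu')\ge\max_i|K\mu(x_i)-K\mu'(x_i)|\ge\tfrac14J^{-s}\norm{z(\mu)-z(\mu')}_2 .
\end{equation}

(i) Let $\beta$ be uniform on the $x_j$, and suppose that $\mu$ is supported on at most $n/2$ points. We may normalise $\mu$. At least $n/2$ entries of $z(\mu)$ vanish, so $\norm{z(\mu)-z(\beta)}_2\ge(2n)^{-1/2}$. By \eqref{eq:sep}, $h(K\mu,u^*)>\delta$.

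(ii) For $\sigma\in\{0,1\}^n$, let $\beta_\sigma$ put mass $\sigma_j/n$ at $x_j$ and the remaining mass at the origin, so that $z(\beta_\sigma)=\sigma/n$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy09}, there are at least $2^{n/8}$ strings with mutual Hamming distances at least $n/8$. By \eqref{eq:sep}, the corresponding functions $u^*$ are at least $J^{-s-d/2}/(4\sqrt8)>2\delta$ apart. They must receive distinct codes, which requires a number of bits proportional to $n$.
\end{proof}

\end{document}
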